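# A Short Proof of the Zhang–Tapia Convergence Theorems for a Primal-Dual Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear programming, Interior-point methods, Polynomial complexity, Rate of convergence.

**Abbreviated Title:** A Short Proof of the Zhang–Tapia Theorems

## Abstract

Zhang and Tapia showed that one primal-dual interior-point algorithm for linear programming can be both polynomial and asymptotically fast. From a suitably centered, strictly feasible point with duality gap $2^{O(L)}$, their algorithm reaches the gap $2^{-L}$ in $O(nL)$ iterations. If one of its parameters is large enough, the gap converges $Q$-superlinearly whenever the iterates converge, and the iterates converge $Q$-quadratically whenever there is a nondegenerate, strictly complementary solution. We prove these results, for the same algorithm and with the same constants, using only elementary linear algebra and no earlier convergence theory. The superlinear part needs neither the strict complementarity hypothesis nor the additional restriction on the centering parameter made in the original theorem. An example with four variables shows that the hypothesis that the iterates converge cannot be dropped.

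## 1 Introduction

The problem treated in this paper is the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$. With $y$ denoting the dual slack vector, the primal-dual feasible set is

$$
\Omega=\{z=(x,y)\ge 0:\ Ax=b,\ \ c-y\in\operatorname{range}A^T\}.
$$

A pair $z\in\Omega$ is *strictly feasible* if $z>0$, and we assume that such a pair is available. The duality gap at $z$ is $x^Ty$, and we write $\mu=x^Ty/n$. A *solution* is a pair in $\Omega$ with zero gap. It is *strictly complementary* if $x+y>0$. A *nondegenerate vertex* of (1.1) is a feasible $x$ whose positive components select a nonsingular $m\times m$ submatrix of $A$.

Any two feasible pairs differ by an element of the $n$-dimensional subspace

$$
T=\{(u,v):\ Au=0,\ \ v\in\operatorname{range}A^T\},
$$

and

$$
u^Tv=0\quad\text{for all }(u,v)\in T. \tag{1.2}
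$$

Zhang and Tapia [10] gave rules for the centering parameter and the step-length in the method of Kojima, Mizuno and Yoshise [2]. They proved three things about the resulting algorithm.

1. Each iteration multiplies the gap by at most $1-\delta/n$, where $\delta>0$ depends only on the parameters of the algorithm.
2. The iterates converge $Q$-quadratically if there is a strictly complementary solution whose primal part is a nondegenerate vertex.
3. The gap converges $Q$-superlinearly if the iterates converge to a strictly complementary solution and the centering parameter is kept away from $2n$ exceptional values at each iteration.

The last two statements require a parameter $\rho^u$ to be sufficiently large.

Our aim is a short, self-contained proof of all three. The algorithm bounds its centering parameter $\sigma_k$ by a quantity which, near a strictly complementary solution, is $O(\|d_k^N\|+\|d_k^C\|)$, where $d_k^N$ is the Newton step and $d_k^C$ is the centering step. The difficulty in the degenerate case is that convergence of the iterates controls only $\sigma_kd_k^C$, and not $d_k^C$. We overcome it by multiplying the bound by $\sigma_k$:

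$$
\sigma_k^2=O\big(\|d_k^N\|+\|\sigma_kd_k^C\|\big).
$$

This makes the exceptional values irrelevant. The fact that $d_k^N\to0$ and the strict complementarity of the limit both follow from one short argument based on (1.2).

Iterations are indexed by subscripts and components by superscripts. Products, quotients, square roots and absolute values of vectors are taken componentwise, as are inequalities. The vector of ones is $e$, the smallest component of $v$ is $\min(v)$, and $\|\cdot\|$ is the Euclidean norm. Except in iteration counts, constants hidden by $O(\cdot)$ may depend on the problem, the starting point and the parameters, but not on $k$.

Section 2 presents the algorithmic framework, two basic estimates and the related literature. Sections 3 to 5 describe the Zhang–Tapia algorithm. The three convergence theorems are proved in Sections 6, 7 and 8, and Section 9 contains some final comments.

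## 2 General Algorithm

For a strictly feasible $z=(x,y)$, define the linear map $J:T\to\mathbf R^n$ by $J(u,v)=yu+xv$. We begin with a standard estimate.

**Lemma 2.1** *Let $z$ be strictly feasible, with $xy\ge\gamma\mu e$ and $\gamma>0$. Then for every $d\in T$,*

$$
\gamma\mu\,\|d/z\|^2\ \le\ \|Jd/\sqrt{xy}\|^2\ \le\ \|Jd\|^2/(\gamma\mu).
$$

**Proof:** Let $d=(u,v)$. The cross terms in the middle expression sum to zero by (1.2), so it equals $\sum_i x^iy^i[(u^i/x^i)^2+(v^i/y^i)^2]$. Both inequalities now follow from $x^iy^i\ge\gamma\mu$. $\square$

In particular $J$ is injective, and hence bijective. The *Newton step* $d^N=(u^N,v^N)$ and the *centering step* $d^C=(u^C,v^C)$ at $z$ are the elements of $T$ defined by

$$
Jd^N=-xy,\qquad Jd^C=\mu e. \tag{2.1}
$$

**Lemma 2.2** *Let $z$ be as in Lemma 2.1, and let $\bar z=(\bar x,\bar y)$ satisfy $\bar z-z\in T$ and $\bar x\bar y=0$. Then*

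$$
\|d^N\|\le\|z-\bar z\|+\frac{\|z\|}{\gamma\mu}\,\|(x-\bar x)(y-\bar y)\|.
$$

**Proof:** The vector $r=d^N+z-\bar z$ lies in $T$, and

$$
Jr=xy-y\bar x-x\bar y=(x-\bar x)(y-\bar y).
$$

By Lemma 2.1, $\|r\|\le\|z\|\,\|r/z\|\le\|z\|\,\|Jr\|/(\gamma\mu)$. $\square$

**Algorithm 1 (General Algorithm)** *Start from a strictly feasible $z_0$. At iteration $k$:*

**Step 1** *Find $d_k^N$ and $d_k^C$ from (2.1) at $z_k$.*

**Step 2** *Select $\sigma_k\in(0,1)$ and put $d_k=(u_k,v_k)=d_k^N+\sigma_kd_k^C$.*

**Step 3** *Select $\alpha_k>0$ so that $z_{k+1}=z_k+\alpha_kd_k$ is strictly feasible or is a solution.*

Write $(x_k(\alpha),y_k(\alpha))=z_k+\alpha d_k$ and $\mu_k(\alpha)=x_k(\alpha)^Ty_k(\alpha)/n$. From (2.1) and (1.2),

$$
x_k(\alpha)y_k(\alpha)=(1-\alpha)x_ky_k+\alpha(\sigma_k\mu_ke+\alpha u_kv_k), \tag{2.2}
$$

$$
\mu_k(\alpha)=(1-\alpha)\mu_k+\alpha\sigma_k\mu_k=[1-\alpha(1-\sigma_k)]\mu_k. \tag{2.3}
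$$

The local analysis in [10] rests on two theorems of Zhang, Tapia and Dennis [11] about Algorithm 1, and on an asymptotic expansion of the steps from the same paper. To apply those theorems, one must show that $\sigma_k\to0$ and that the ratio of $\alpha_k$ to the largest feasible step-length tends to one. In the degenerate case, [10] obtains the first fact by restricting $\sigma_k$, verifying by a counting argument that the restriction can be met, and arguing by contradiction along nested subsequences. None of these ingredients is used here.

Ye, Güler, Tapia and Zhang [9] and Mehrotra [3] later proved a stronger result for a different algorithm. They showed that the $O(\sqrt nL)$ predictor-corrector method of Mizuno, Todd and Ye [4] reduces the gap quadratically, without assuming nondegeneracy or convergence of the iterates. Their approach has become the textbook route to superlinear convergence [8, Chapter 7]. It takes the optimal partition from the Goldman–Tucker theorem and proves $d^N=O(\mu)$ by treating small and large variables separately, the latter through a weighted least-squares problem. Our proofs of the three theorems need neither that estimate, nor the Goldman–Tucker theorem, nor Hoffman's error bound. For comparison, we show at the end of Section 8 that the estimate also follows quickly from our lemmas.

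Several of our ingredients are known. Sections 3 to 6 condense the global analysis of [10], which builds on [2], and add the inequalities (4.3) and (6.2). Lemma 2.2 is a form of the classical comparison between a Newton step and the step to a nearby solution. Tseng [7] analyzes interior-point methods with nonisolated solutions in this spirit, using error bounds. Strict complementarity of limit points is due to Güler and Ye [1], and our proof of it adapts the orthogonality argument used for the central path, as in [5]. What we believe to be new is the direct route to the two local theorems, in particular inequality (8.1), together with Example 8.1.

## 3 Determining the Step-Length

Fix $0<\gamma\le1/2$ and $\Gamma\ge2$, and let

$$
\mathcal N=\{z\in\Omega:\ z>0,\ \ \gamma\mu e\le xy\le\Gamma\mu e\}.
$$

The further condition $\Gamma<n$ imposed in [10] will not be needed.

**Procedure 1 (Step-Length)** *Let $z_k\in\mathcal N$ and $\sigma_k\in(0,1)$.*

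**Step 1** *Select $\gamma_k\in[\gamma,1/2]$ and $\Gamma_k\in[2,\Gamma]$ with $\gamma_k\mu_ke\le x_ky_k\le\Gamma_k\mu_ke$.*

**Step 2** *Let $\alpha_k$ be the least $\alpha>0$ at which some component of $x_k(\alpha)y_k(\alpha)$ equals $\gamma_k\mu_k(\alpha)$ or $\Gamma_k\mu_k(\alpha)$.*

**Lemma 3.1** *The step-length $\alpha_k$ exists, and $z_{k+1}$ either lies in $\mathcal N$ or is a solution. With the convention $1/0=+\infty$,*

$$
\alpha_k\ge\min\left(1,\ \frac{\sigma_k\mu_k}{2\|u_kv_k\|_\infty}\right). \tag{3.1}
$$

**Proof:** Let $\alpha$ be positive and less than the right-hand side of (3.1). The components of $\sigma_k\mu_ke+\alpha u_kv_k$ then lie strictly between $\frac12\sigma_k\mu_k$ and $\frac32\sigma_k\mu_k$. Since $\gamma_k\le1/2$ and $\Gamma_k\ge2$, comparing (2.2) with (2.3) gives

$$
\gamma_k\mu_k(\alpha)e<x_k(\alpha)y_k(\alpha)<\Gamma_k\mu_k(\alpha)e. \tag{3.2}
$$

These inequalities force $\mu_k(\alpha)>0$, so they fail at $\alpha=1/(1-\sigma_k)$. By continuity there is a first positive $\alpha$ at which they fail. This value is $\alpha_k$, and it satisfies (3.1).

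By (3.2), no component of $z_k+\alpha d_k$ vanishes for $0<\alpha<\alpha_k$. Hence $z_{k+1}\in\Omega$, and (3.2) holds at $\alpha_k$ with weak inequalities. Thus $z_{k+1}\in\mathcal N$ unless $\mu_{k+1}=0$. $\square$

## 4 Choosing the Centering Parameter

Following [10], define

$$
\omega_k=\max\left\{\left\|\frac{uv}{x_ky_k}\right\|_\infty:\ u\in\{u_k^N,u_k^C\},\ v\in\{v_k^N,v_k^C\}\right\}. \tag{4.1}
$$

**Lemma 4.1** *Let $z_k\in\mathcal N$ and $\kappa=\sqrt n/\gamma$. Then*

$$
\|d_k^N/z_k\|\le\kappa,\qquad\|d_k^C/z_k\|\le\kappa,\qquad\omega_k\le\kappa^2, \tag{4.2}
$$

*and*

$$
\omega_k\le\frac{2\kappa\,\max(\|d_k^N\|,\|d_k^C\|)}{\min(x_k+y_k)}. \tag{4.3}
$$

**Proof:** The middle expression in Lemma 2.1 equals $n\mu_k$ for $d_k^N$ and is at most $n\mu_k/\gamma$ for $d_k^C$. This gives the first two bounds in (4.2), and they imply the third. For $u$ and $v$ as in (4.1),

$$
(x_k+y_k)\frac{|uv|}{x_ky_k}=|u|\frac{|v|}{y_k}+|v|\frac{|u|}{x_k}\le\kappa(|u|+|v|),
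$$

which gives (4.3). $\square$

If $\omega_k=0$, the products $xy$ along the Newton step equal $(1-\alpha)x_ky_k$, so $z_k+d_k^N$ is a solution. Otherwise $\sigma_k$ is selected as follows.

**Procedure 2 (Centering Parameter)** *Let $\sigma\in(0,1)$, $\rho^l=\gamma^2\sigma/(2n)$ and $\rho^u\ge2\rho^l$ be fixed.*

**Step 1** *Put $\rho_k^u=\min(\rho^u,\sigma/\omega_k)$.*

**Step 2** *Select $\rho_k\in[(\rho^l+\rho_k^u)/2,\ \rho_k^u]$ and put $\sigma_k=\rho_k\omega_k$.*

By (4.2) we have $\rho_k^u\ge2\rho^l$. The interval in Step 2 is therefore nonempty, and

$$
\rho_k\ge\rho_k^u/2\ge\rho^l,\qquad 0<\sigma_k\le\min(\sigma,\rho^u\omega_k). \tag{4.4}
$$

## 5 Algorithm Description

**Algorithm 2 (Zhang and Tapia)** *Fix $\gamma$, $\Gamma$, $\sigma$ and $\rho^u$ as above, and let $z_0\in\mathcal N$. Run Algorithm 1, taking $\sigma_k$ from Procedure 2 and $\alpha_k$ from Procedure 1.*

If $\omega_k=0$ or $\mu_{k+1}=0$, the algorithm stops with an exact solution. As in [10], we consider from now on the remaining case, in which the sequence $\{z_k\}$ is infinite. By Lemma 3.1 it stays in $\mathcal N$. The theorems below hold for every admissible choice of $\gamma_k$, $\Gamma_k$ and $\rho_k$.

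## 6 Global Linear Convergence

**Theorem 6.1 (Global Linear Convergence)** *Every iteration of Algorithm 2 satisfies*

$$
\alpha_k\ge\frac{\sigma\gamma^2}{16\Gamma n}\quad\text{and}\quad\mu_{k+1}\le\Big(1-\frac\delta n\Big)\mu_k,\quad\text{where }\ \delta=\frac{\sigma(1-\sigma)\gamma^2}{16\Gamma}. \tag{6.1}
$$

*If $\rho^u\ge16\Gamma$, then also*

$$
\mu_{k+1}/\mu_k\le2\sigma_k/\sigma. \tag{6.2}
$$

**Proof:** Expanding $u_kv_k=(u_k^N+\sigma_ku_k^C)(v_k^N+\sigma_kv_k^C)$ gives $\|u_kv_k\|_\infty\le4\omega_k\Gamma\mu_k$. By (3.1),

$$
\alpha_k\ge\min\big(1,\ \rho_k/(8\Gamma)\big).
$$

Together with (4.4) and (2.3), this proves (6.1).

Inequality (6.2) is now trivial if $\sigma_k\ge\sigma/2$. Otherwise $\rho_k^u\omega_k\le2\sigma_k<\sigma$, so $\rho_k^u=\rho^u$ and $\rho_k\ge\rho^u/2\ge8\Gamma$. Then $\alpha_k\ge1$, and (2.3) gives $\mu_{k+1}\le\sigma_k\mu_k$. $\square$

**Corollary 6.1** *Suppose that $x_0^Ty_0\le2^{\nu L}$ with $\nu,L>0$, and that $\nu$, $\gamma$, $\Gamma$ and $\sigma$ are constants independent of $n$ and $L$. Then Algorithm 2 reaches $x_k^Ty_k\le2^{-L}$ within $O(nL)$ iterations.*

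**Proof:** By (6.1), $x_k^Ty_k\le2^{\nu L}\exp(-k\delta/n)$. This is at most $2^{-L}$ once $k\ge(1+\nu)nL/\delta$. $\square$

## 7 Quadratic Convergence

In view of (6.2), the main task is to show that $\sigma_k=O(\mu_k)$.

**Theorem 7.1 (Quadratic Convergence)** *Let $\{z_k\}$ be produced by Algorithm 2, and let $z_*=(x_*,y_*)$ be a solution. Suppose that*

- (i) *$z_*$ is strictly complementary,*
- (ii) *$x_*$ is a nondegenerate vertex,*
- (iii) *$\rho^u\ge16\Gamma$.*

*Then $z_k\to z_*$ and $\|z_{k+1}-z_*\|=O(\|z_k-z_*\|^2)$.*

**Proof:** Let $P$ be the projection of $\mathbf R^{2n}$ onto the coordinates at which $z_*$ vanishes. Applying (1.2) to $z_k-z_*$ gives

$$
y_*^Tx_k+x_*^Ty_k=n\mu_k. \tag{7.1}
$$

By (i), the left-hand side is a combination of exactly those coordinates of $z_k$, with fixed positive coefficients. Hence $Pz_k=O(\mu_k)$.

Next, $P$ is injective on $T$. To see this, let $d=(u,A^T\lambda)\in T$ satisfy $Pd=0$, and let $B$ be the support of $x_*$. Then $u$ vanishes outside $B$, $Au=0$, and $A^T\lambda$ vanishes on $B$. By (ii), $u=0$ and $\lambda=0$.

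Thus $\|d\|\le K\|Pd\|$ on $T$ for some constant $K$. Now $P(z_k-z_*)=Pz_k$, while (4.2) shows that $Pd_k^N$ and $Pd_k^C$ have norm at most $\kappa\|Pz_k\|$. Therefore

$$
z_k-z_*=O(\mu_k),\qquad d_k^N=O(\mu_k),\qquad d_k^C=O(\mu_k).
$$

Since $\mu_k\to0$, we have $z_k\to z_*$, and $\min(x_k+y_k)$ is bounded away from zero by (i). So (4.3) and (4.4) give $\sigma_k=O(\mu_k)$, and (6.2) gives $\mu_{k+1}=O(\mu_k^2)$.

Finally, (7.1) yields $n\mu_k=y_*^T(x_k-x_*)+x_*^T(y_k-y_*)\le\|z_*\|\,\|z_k-z_*\|$. Consequently

$$
\|z_{k+1}-z_*\|=O(\mu_{k+1})=O(\mu_k^2)=O(\|z_k-z_*\|^2).\qquad\square
$$

## 8 Superlinear Convergence

We now drop nondegeneracy. By (6.2), it is enough to show that $\sigma_k\to0$.

**Lemma 8.1** *If a sequence $\{z_k\}\subset\mathcal N$ converges to a solution $z_*$, then $z_*$ is strictly complementary and $d_k^N\to0$.*

**Proof:** Let $g_k=(x_k-x_*)(y_k-y_*)/\mu_k$, so that

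$$
g_k^i=\frac{x_k^iy_k^i}{\mu_k}\left(1-\frac{x_*^i}{x_k^i}\right)\left(1-\frac{y_*^i}{y_k^i}\right).
$$

The first factor lies in $[\gamma,\Gamma]$. If $x_*^i+y_*^i>0$, one of the other two factors equals one and the other tends to zero, so $g_k^i\to0$. If $x_*^i=y_*^i=0$, then $g_k^i\ge\gamma$ for all $k$.

The components of $g_k$ sum to zero by (1.2), so the second case cannot occur. Hence $z_*$ is strictly complementary and $g_k\to0$. By Lemma 2.2,

$$
\|d_k^N\|\le\|z_k-z_*\|+\|z_k\|\,\|g_k\|/\gamma\to0.\qquad\square
$$

**Theorem 8.1 (Superlinear Convergence)** *Let $\{z_k\}$ be produced by Algorithm 2 with $\rho^u\ge16\Gamma$. If $\{z_k\}$ converges, then $x_k^Ty_k\to0$ $Q$-superlinearly.*

**Proof:** By (6.1), the limit is a solution and $\alpha_k$ is bounded away from zero. By Lemma 8.1, $\min(x_k+y_k)$ is bounded away from zero and $d_k^N\to0$. It follows that

$$
\sigma_kd_k^C=(z_{k+1}-z_k)/\alpha_k-d_k^N\to0.
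$$

From (4.4), (4.3) and $\sigma_k<1$ we obtain

$$
\sigma_k^2\ \le\ \rho^u\sigma_k\omega_k\ \le\ \frac{2\kappa\rho^u\max(\|d_k^N\|,\|\sigma_kd_k^C\|)}{\min(x_k+y_k)}\ \to\ 0. \tag{8.1}
$$

So $\mu_{k+1}/\mu_k\to0$ by (6.2). $\square$

Theorem 8.1 covers every admissible $\sigma_k$, including those that obey the additional restriction (8.3) of [10]. All three results of [10] are now proved, and the rest of this section consists of two complements.

Tapia, Zhang and Ye [6] give conditions on the parameters of Algorithm 1 under which the iterates must converge. For Algorithm 2, however, the convergence hypothesis cannot simply be deleted.

**Example 8.1** Take $n=4$, $A=e^T$, $b=4$ and $c=0$. Let $\gamma=1/2$, $\Gamma=2$, $\sigma=4/5$ and $\rho^u=32$, and always select $\rho_k=\rho_k^u$. Suppose that $z_k=(e+a,\,te)$, where $t>0$ and $a=\pm\frac12(1,1,-1,-1)^T$. Then $z_k\in\mathcal N$, and

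$$
\mu_k=t,\qquad d_k^N=(0,-te),\qquad d_k^C=(-a,te),\qquad\omega_k=1,\qquad\sigma_k=4/5.
$$

Hence

$$
x_k(\alpha)=e+(1-4\alpha/5)a,\qquad y_k(\alpha)=(1-\alpha/5)te.
$$

For $\alpha<5$ we have $x_k(\alpha)y_k(\alpha)/\mu_k(\alpha)=x_k(\alpha)$. Its components lie in $(1/2,3/2)$ for $0<\alpha<5/2$, and two of them equal $1/2$ at $\alpha=5/2$. Thus $\alpha_k=5/2$ and $z_{k+1}=(e-a,\,te/2)$. The primal iterates alternate between two points, and the gap is exactly halved at every iteration.

Restriction (8.3) of [10] also holds here. The exceptional values are $0$ and $1$, and the required distance from them is less than $1/36$.

The second complement is the key estimate of [9] and [3], which was not used above.

**Proposition 8.1** *For any sequence $\{z_k\}\subset\mathcal N$ with $\mu_k\to0$, we have $d_k^N=O(\mu_k)$.*

**Proof:** By (1.2), $y_0^Tx_k+x_0^Ty_k=n(\mu_0+\mu_k)$, so $\{z_k\}$ is bounded. Let $z_*$ be a limit point. It is a strictly complementary solution by Lemma 8.1. With $P$ as in Section 7, (7.1) gives $Pz_k=P(z_k-z_*)=O(\mu_k)$.

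Let $R:P(T)\to T$ be a linear right inverse of $P$, and put $\bar z_k=z_k-RPz_k$. Then $P\bar z_k=0$, so $\bar x_k\bar y_k=0$. Also, $z_k-\bar z_k$ lies in $T$ and is $O(\mu_k)$. The claim follows from Lemma 2.2, which does not require $\bar z_k\ge0$. $\square$

## 9 Concluding Remarks

When $\rho^u\ge16\Gamma$, the local behavior of the Zhang–Tapia algorithm follows from two facts. The reduction factor of the gap is at most a constant times $\sigma_k$. Near a strictly complementary solution, $\sigma_k$ is in turn at most a constant times the length of the longer of the Newton and centering steps. At a nondegenerate, strictly complementary solution both steps are $O(\mu_k)$, which gives the quadratic rate. If the iterates merely converge, then $d_k^N$ and $\sigma_kd_k^C$ tend to zero, which gives the superlinear rate.

Example 8.1 relies on a large value of $\sigma$ and on step-lengths well above one. We have not determined whether the iterates must converge when $\sigma$ is small or when the step-length is capped at one.
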